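# Locked neurons and in-degree disorder: how much of a network can synchronize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous mean-field description of excitatory leaky integrate-and-fire networks with short-term depression, neurons split into a locked and an unlocked family. We ask how large the locked family can be made by choosing the in-degree distribution, and prove two bounds for suprathreshold current and any positive coupling. The first needs no periodicity of the field. If the initial potentials are drawn from densities and two degrees $k_1<k_2$ stay phase-locked, then a fraction at least $c\sqrt{1-k_1/k_2}$ of the neurons has degree outside $[k_1,k_2]$. From such initial data, complete phase locking requires all degrees to be equal. The second bound concerns atomless distributions that shrink to a point. We construct periodic states that approach the synchronous field and in which almost no neuron follows a repelling orbit. The locked fraction of all such states is asymptotically at most an explicit constant, given by an equal-area rule. Every distribution of fixed shape attains this constant as its width vanishes. For the standard parameters it is about $0.89$.

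## Introduction

Coupling usually overcomes disorder in a population of oscillators. In the Kuramoto model, for instance, a bounded distribution of frequencies admits complete locking once the coupling is strong enough [1]. Excitatory neurons behave differently.

Burioni, Casartelli, di Volo, Livi and Vezzani [2] introduced heterogeneous mean-field (HMF) equations for leaky integrate-and-fire (LIF) neurons with short-term plasticity and in-degree distribution $P$ (see also [3]). In their simulations the average synaptic field is periodic. Neurons with degree between two critical values lock to it and produce quasi-synchronous events, while the others drift. The locked fraction $f_l$ grows as $P$ narrows. Since [2] also proposes to engineer a network through $P$, it is natural to ask how large $f_l$ can be made. Could a well-chosen $P$, or a field with more complicated time dependence, remove the unlocked neurons?

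The closest earlier work is by Tsodyks, Mitkov and Sompolinsky [4]. For static synapses and heterogeneous currents, they found by simulation and asymptotic analysis that the fully locked periodic state is unstable, and that the unlocked fraction stays finite as the disorder vanishes. Di Volo et al. [5] observed the same persistence in large Erdős–Rényi networks with plasticity. That phenomenon is their discovery. Locked patterns in finite heterogeneous networks are studied in [6,7]. Rigorous mean-field results on oscillations [8] and on depression [9] concern stochastically firing neurons. We know of no bound valid for all $P$ or for aperiodic fields, and of no proof that identifies the limiting fraction.

We give both, for the HMF equations with suprathreshold current and for neurons that do not follow repelling orbits. Theorem 1 is a square-root lower bound on the unlocked fraction, for every $P$ and every time dependence. Theorem 2 treats narrow atomless distributions. It constructs periodic states near synchrony, finds their largest possible limiting locked fraction, and shows that every fixed shape attains it.

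We use firing maps as circle maps [10], their Lyapunov exponents [11], Denjoy's distortion argument [12], and a no-passing property of the kind familiar from sliding charge-density waves [13].

## Results

### The model and its firing map

A neuron of rescaled in-degree $k\in(0,1]$ obeys

$$
\dot v=a-v+gkY(t),\qquad \dot y=-\beta y+ux\sum_n\delta(t-t_n),\qquad \dot z=\beta y-z/\tau_r,\tag{1}
$$

where $x=1-y-z$ is evaluated just before the spike and $\beta=1/\tau_{\rm in}$. It fires at the times $t_n$ when $v$ reaches $1$, and $v$ is then reset to $0$. The population is a probability measure $\mathbb P$ on degrees and initial states, with degree marginal $P$. The field is

$$
Y(t)=\int y(t)\,d\mathbb P .\tag{2}
$$

Throughout, $a>1$, $0<u\le1$ and $g,\beta,\tau_r>0$. Positive constants $c,C$ depend only on these parameters unless stated otherwise.

We take $Y$ right-continuous and write $dY=-\beta Y\,dt+dR$. The positive measure $R$ is the transmitter released by the population. Let $W$ be a nonnegative solution of $\dot W=Y-W$ with $W\le 1$, and put

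$$
\ell(I)=\log\frac{a+I}{a-1+I}.
$$

This is the firing period under a constant synaptic current $I$. Interspike intervals lie between $1/(a+g)$ and $T_0=\ell(0)$. At the end of each interval $x\ge c$, whatever the synaptic state at its start. Hence $c\le Y\le1$ for $t\ge2T_0$.

Let $\Phi_k(t)$ be the next firing time after a reset at $t$. Set $B_k(t)=e^t(a-1+gkW(t))$ and $p_k=\log B_k$. Integrating (1) gives

$$
B_k(\Phi_k(t))=B_k(t)+e^t,\qquad p_k(\Phi_k(t))=p_k(t)+\ell(gkW(t)).\tag{3}
$$

The map $\Phi_k$ increases strictly with $t$ and, where $Y>0$, decreases strictly with $k$. Since $\dot B_k=e^t(a-1+gkY)$, the coordinate $p_k$ is bi-Lipschitz. In this coordinate $\Phi_k$ has derivative $e^{\chi_k}$, where

$$
\chi_k(t)=\ell(gkY(t))-\ell(gkW(t)).\tag{4}
$$

Thus spike times spread apart exactly when $W$ is falling.

Call a neuron **non-repelling** if $\limsup_n n^{-1}\sum_{i\le n}\chi_k(t_i^-)\le0$. For a fixed point in a continuous periodic field, this says that the return map has slope at most one. It is the criterion of [2], with the marginal case included. For random initial potentials it holds automatically.

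**Lemma 1.** *If $v(0)$ has a density conditionally on $k$, then almost every neuron is non-repelling.*

*Proof.* Fix $Y$ and $k$. The first spike satisfies $B_k(t_1)=B_k(0)+1-v(0)$. As $v(0)$ runs through $[0,1)$, the value $p_k(t_{n+1})$ runs monotonically through an interval of length at most $T_0$. Therefore $\int\exp\big(\sum_{i\le n}\chi_k(t_i^-)\big)\,dv(0)\le C$. By Borel–Cantelli, the integrand is eventually at most $n^2$ for almost every $v(0)$. ∎

### Periodic states

Suppose that $Y$ and $W$ have period $T<T_0$. Then $\Phi_k$ is a homeomorphism of the circle $\mathbb R/T\mathbb Z$, with mean interspike interval $\bar T_k$.

Each interspike interval acts on $(x,y,z)$ by a stochastic matrix. The bound $x\ge c$ makes this action a uniform contraction. After an infinite past, the amount $b_k(t)\ge c$ released by a spike at time $t$ is therefore well defined, and continuous in $(k,t,T,W)$.

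A **periodic state** consists of such a field and a probability measure $M=P(dk)\mu_k(dt)$, with $\mu_k$ invariant under $\Phi_k$, such that on the circle

$$
R(dt)=\int P(dk)\,\frac{T}{\bar T_k}\,b_k(t)\,\mu_k(dt).\tag{5}
$$

This is a solution of (1)–(2) in which class $k$ has spike intensity $(T/\bar T_k)\mu_k$. We call it **admissible** if almost every neuron is non-repelling.

Let $I_T=(1-e^{-T})^{-1}-a$, so that $\ell(I_T)=T$. By (3), the neurons that fire once per period have degrees between

$$
k_{c1}=\frac{I_T}{g\max W}\quad\text{and}\quad k_{c2}=\frac{I_T}{g\min W}.
$$

They fire where $gkW=I_T$. As in [2], we put $f_l=P([k_{c1},k_{c2}])$.

A given phase is a periodic point of $\Phi_k$ for only countably many $k$. If $P$ is atomless, the right side of (5) is therefore atomless, and $Y$ is continuous.

The next estimate shows why unlocked neurons are needed. Only they can stop the fall of $W$.

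**Proposition.** *If $\tau_{\rm in}\le1$ and $P$ is atomless, every admissible periodic state satisfies*

$$
1-f_l\ \ge\ \frac{\tau_{\rm in}+\tau_r}{T}\,(\min W)\Big(1-\min\frac YW\Big).
$$

*Proof.* The ratio $q=Y/W$ obeys $dq=dR/W-q(\beta-1+q)\,dt\le dR/W$. Between its minimum and its next visit to $1$, the release is thus at least $(\min W)(1-\min q)$. On this stretch $\chi_k>0$, so the release comes from unlocked neurons. Finally, $y+z\le1$ limits the mean release rate of any neuron to $1/(\tau_{\rm in}+\tau_r)$. ∎

### A square-root law for arbitrary fields

Without periodicity, locked neurons might take turns firing while $W$ falls, and each still be stable on average. The first theorem shows that this cannot remove the unlocked neurons.

Call two degrees **phase-locked** if neurons of these degrees, driven by $Y$, have spike counts whose difference stays bounded. This property does not depend on their initial potentials. For periodic $Y$ it is equivalent to equality of the firing rates.

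**Theorem 1.** *Consider any solution of (1)–(2) on $[0,\infty)$, with any $P$. Suppose that $k_1<k_2$ are phase-locked and that almost every neuron with degree in $[k_1,k_2]$ is non-repelling. Then*

$$
1-P([k_1,k_2])\ \ge\ c\,\sqrt{1-k_1/k_2}.
$$

Each class of mutually phase-locked degrees is an interval. Exhausting it by closed intervals and using Lemma 1 gives the following.

**Corollary.** *If $v(0)$ has a density conditionally on $k$, then almost all neurons are mutually phase-locked if and only if $P$ is a point mass.*

The exponent $1/2$ is optimal under the hypotheses of Theorem 1. Choose $T$ and an integer $n$ so that $nT<(n+1)T<T_0$, with $nT$ close to $T_0$. Using $R=\ddot W+(1+\beta)\dot W+\beta W$, build one period of $W$ as follows.

1. Start from $W=1$, $\dot W=0$, and take $R=0$ for a time $\epsilon$. Then $W$ falls by an amount of order $\epsilon^2$.
2. Reset $\dot W$ to zero by an atom of $R$, whose size is of order $\epsilon$.
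3. Let $W$ rise back to $1$, with zero end slopes and $\dot W,\ddot W=O(\epsilon^2)$. Here $R>0$.

Assign the atom to neurons that fire every $nT$, and the rest of $R$ to neurons that fire every $(n+1)T$. Scale $W$ so that the population has mass one. Equation (3) then fixes the degrees, which are below $1$ because $I_{nT}$ is small. The second group is phase-locked and non-repelling. It has $1-k_1/k_2\asymp\epsilon^2$ and mass $1-O(\epsilon)$. The first group is repelling, so this example does not settle optimality for the initial data of Lemma 1.

### The locked fraction near synchrony

Suppose that all neurons fire together with period $T$. Then $R=b_T\delta_0$, $Y(0^-)=b_Ty_T$ and $W(0)=b_Tw_T$, where

$$
y_T=\frac1{e^{\beta T}-1},\qquad 
w_T=\frac{\int_0^Te^{(1-\beta)t}dt}{(e^T-1)(1-e^{-\beta T})},\qquad 
\frac1{b_T}=\frac1u+\sum_{n\ge1}\Theta(nT).
$$

Here $\Theta(t)=(\tau_re^{-t/\tau_r}-\tau_{\rm in}e^{-t/\tau_{\rm in}})/(\tau_r-\tau_{\rm in})$ is the part of a unit release not yet recovered at time $t$. It is understood as a limit if $\tau_r=\tau_{\rm in}$.

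The common degree must be $k_{\rm syn}(T)=I_T/(gb_Tw_T)$. This function decreases strictly from $\infty$ to $0$ on $(0,T_0)$. Indeed, $(e^T-1)I_T$ decreases and $b_T$ increases. Also $\beta(e^T-1)w_T$ increases, being the mean of $e^t$ on $[0,T]$ with weight $e^{-\beta t}$.

Fix $k_0\in(0,1]$ and let $T_*$ solve $k_{\rm syn}(T_*)=k_0$. With $T=T_*$, define

$$
\Lambda(\rho)=\ell\Big(I_T\,\frac{y_T+\rho}{w_T}\Big)-T,\qquad 0\le\rho\le1 .
$$

This is the exponent (4) of a spike of *rank* $\rho$, that is, one preceded by a fraction $\rho$ of the burst. It decreases strictly and vanishes at $\eta=w_T-y_T$. Since $W(0)$ is an average of $Y$, we have $0<\eta<1$.

We claim that $\int_0^1\Lambda<0$. Let $I(t)=gk_0Y(t)$, and let bars denote averages over a period. A change of variable gives $\int_0^1\Lambda=\overline{I\ell(I)}/\bar I-T$. The function $I\ell(I)=\int_{a-1}^aI(v+I)^{-1}dv$ is concave, so this is at most $\ell(\bar I)-T$. Finally $\bar I>I_T$, because $I_T$ is the average of the decreasing function $I(t)$ with the increasing weight $e^t$. This proves the claim.

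There are therefore unique numbers $f_\pm\in(0,1-\eta)$ with

$$
\int_\eta^{\eta+f_+}\Lambda\ =\ \int_0^1\Lambda\ =\ \int_{1-f_-}^1\Lambda .\tag{6}
$$

**Theorem 2.** *Let $P_j$ be atomless distributions that converge weakly to $\delta_{k_0}$.*

*(a) For all large $j$ there are admissible periodic states with distribution $P_j$ such that $T_j\to T_*$ and $R_j\to b_{T_*}\delta_0$ weakly.*

*(b) Every sequence of states with these properties satisfies*
$$f_-\le\liminf f_l\le\limsup f_l\le f_+ .$$

*(c) Suppose also that, for some $\sigma_j\to0$, the law of $(k-k_0)/\sigma_j$ under $P_j$ converges to an atomless law. Then every such sequence satisfies $f_l\to f_+$.*

For the parameters of [2], namely $a=1.3$, $g=30$, $u=0.5$, $\tau_{\rm in}=0.2$, $\tau_r=26.6$ and $k_0=0.7$, these formulas give

$$
T_*\approx1.27,\qquad \eta\approx0.095,\qquad f_-\approx0.80,\qquad f_+\approx0.89 .
$$

For Gaussian distributions of vanishing width, $k_{c2}$ therefore settles about $1.24$ standard deviations above the mean.

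## Discussion

In the limit of Theorem 2(c), with the parameters above, a quasi-synchronous event has three parts. The first 9.5% of its spikes occur while $W$ is still falling, and they come from unlocked neurons. The locked neurons follow. The last 1.3% again come from unlocked neurons, whose contraction there cancels their expansion at the front. This balance is the rule (6), and it does not involve the shape of $P$. For the design of networks proposed in [2], it means that a signal close to perfect synchrony cannot be produced with much more than 89% of the neurons locked.

The results concern the HMF equations, and we make no claim about finite networks. Admissibility is stability of each neuron in the common field. We have not proved that the states of Theorem 2 are stable under collective perturbations. For aperiodic fields, Theorem 1 does not cover degrees that have equal mean rates but an unbounded lag.

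## Methods

### Proof of Theorem 1

Put $m=1-P([k_1,k_2])$. We may assume $m<1$.

**Ordering the orbits.** An *orbit* $o$ is a degree $k\in[k_1,k_2]$ together with a sequence satisfying $t_{n+1}=\Phi_k(t_n)$ for large $n$. We identify orbits that agree eventually, and write $o^+$ for the shifted orbit $(t_{n+1})$. Primes will refer to a second orbit $o'$.

Orbits of equal degree interlace. By monotonicity in $k$ and phase locking, $t_n'-t_n$ is then bounded for any two orbits. Moreover, if $k>k'$ and $t_n\le t_n'$ for one large $n$, the inequality is strict for all later $n$. Orbits are therefore totally ordered, with $o<o'$ meaning that $t_n<t_n'$ eventually.

We shall use the following *interpolation property*. If $o<o'$ and $k<k''<k'$, some orbit of degree $k''$ lies between them. Indeed, $\Phi_{k''}([t_n,t_n'])\supset[t_{n+1},t_{n+1}']$, and a nested intersection of compact preimages supplies the orbit.

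Let $\langle\cdot\rangle$ be the limit of Cesàro means along a fixed free ultrafilter. Define

$$
\kappa(o)=k/k_2,\qquad \lambda(o)=\langle\chi_k(t_n^-)\rangle/k_2 .
$$

By (3), $k_2\lambda(o)=\langle\ell(gkY(t_n^-))\rangle-\bar T$, where $\bar T=\langle t_{n+1}-t_n\rangle$ is the same for all orbits.

Write $R=R^{\rm in}+R^{\rm out}$, according to whether the releasing neuron has degree in $[k_1,k_2]$. For $o\le o'$ put $d_n=t_n'-t_n$ and

$$
d(o,o')=\langle d_n\rangle,\qquad r(o,o')=\langle R^{\rm out}[t_n,t_n')\rangle,\qquad r^{\rm in}(o,o')=\langle R^{\rm in}[t_n,t_n')\rangle .
$$

These quantities are nonnegative and additive along the order. Also $d(o,o^+)\le T_0$ and $r(o,o^+)\le Cm$.

**Two comparisons.** Let $o<o'$ with $\kappa(o)\ge1/2$. We have $Y(t_n'^-)-Y(t_n^-)=R[t_n,t_n')-\beta\int_{t_n}^{t_n'}Y$, while $Y\ge c$ and $-C\le\ell'\le-c$. Hence

$$
\lambda(o')\ge\lambda(o)+c\,d-C\big(r+r^{\rm in}+(\kappa'-\kappa)_+\big).\tag{7}
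$$

If moreover $k'>k$, we claim that

$$
k'-k\le Cd,\qquad \kappa'-\kappa\le Cd\,\big(\lambda(o)+Cd\big).\tag{8}
$$

To see this, set $\delta_n=B_k(t_n')-B_k(t_n)=\int_{t_n}^{t_n'}e^t(a-1+gkY)\,dt$, so that $\delta_n\le Ce^{t_n'}d_n$. By (3),

$$
\delta_{n+1}+g(k'-k)\int_{t_n'}^{t_{n+1}'}e^tY\,dt=\delta_n+e^{t_n'}-e^{t_n}\le\delta_n\,e^{\ell(gk\underline Y_n)},
$$

where $\underline Y_n=\inf_{[t_n,t_n']}Y\ge Y(t_n^-)-\beta d_n$. The integral is at least $ce^{t_{n+1}'}$, and $\ell\le T_0$. It follows that $k'-k\le Cd_n$ and that $\log\delta_n-t_n$ is bounded. Taking logarithms now gives

$$
\log\delta_{n+1}-\log\delta_n+c\,\frac{k'-k}{d_{n+1}}\le\ell(gkY(t_n^-))+Ckd_n .
$$

Average this inequality and use $\langle1/d_n\rangle\ge1/d$. This proves (8).

**Reaching a non-repelling orbit.** Let $\mathcal N=\{o:\lambda(o)\le0\}$. It contains all shifts of the orbit of almost every neuron with degree in $[k_1,k_2]$. In particular, it meets every order interval $(o,o^+]$.

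Fix $o$ with $\lambda(o)>0$ and $\kappa(o)\ge1/2$. Let $\mathcal N_o$ be the part of $\mathcal N$ above $o$. Let $E_o$ be the set of $o'\ge o$ such that $[o,o']$ avoids $\mathcal N$. Define

$$
H(o)=\sup_{E_o}\kappa-\kappa(o),\qquad D(o)=\sup_{E_o}d(o,\cdot),\qquad r(o)=\inf_{\mathcal N_o}r(o,\cdot)\le Cm .
$$

We claim that

$$
\lambda(o)+cD(o)\le C\big(r(o)+H(o)\big).\tag{9}
$$

We first show that $\inf_{\mathcal N_o}r^{\rm in}(o,\cdot)=0$. Consider pairs made of a neuron with degree in $[k_1,k_2]$ and an integer shift of its orbit. Let $\pi$ be $\mathbb P$ times counting measure on these pairs. Eventual ordering and bounded convergence give $r^{\rm in}(o,o')\le\pi([o,o'))<\infty$.

Fix $o_1\in\mathcal N_o$. If $\pi([o,o_1))=0$ we are done. Otherwise let $X$ have the normalized law $\pi$ on $[o,o_1)$, and let $F(X)$ be the probability of lying strictly below $X$. Among $n$ independent copies of $X$ at least one is minimal, so $\mathbb E(1-F(X))^{n-1}\ge1/n$ for all $n$. Hence $F(X)$ has essential infimum zero. Since $X\in\mathcal N_o$ almost surely, the assertion follows.

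Now choose a nonincreasing sequence $o_i\in\mathcal N_o$ along which $d(o,\cdot)$, $r(o,\cdot)$ and $r^{\rm in}(o,\cdot)$ all tend to their infima. Put $\bar\kappa=\sup_{E_o}\kappa$. Suppose that $\kappa(o_i)\ge\bar\kappa+2\epsilon$ infinitely often. Interpolate an orbit $o_i''$ between $o$ and $o_i$ with $\kappa=\bar\kappa+\epsilon$. It is not in $E_o$, so it lies at or above an element of $\mathcal N_o$. Then $d(o_i'',o_i)\to0$, contradicting the first bound in (8). Thus $\limsup\kappa(o_i)\le\bar\kappa$. Applying (7) to $o<o_i$ and passing to the limit gives (9).

**The cost of one rise in degree.** Let $0<h<H(o)$. Choose $o''\in E_o$ with $\kappa(o'')>\bar\kappa-h/2$. Interpolate $o'$ between $o$ and $o''$ with $\kappa(o')=\bar\kappa-h$. Then $H(o')\le h$ and $r(o')\le r(o)$. By (9), both $\lambda(o')$ and $d(o',o'')$ are at most $C(r(o)+h)$. So (8) gives

$$
h\le C\big(r(o)+h\big)^2 .
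$$

For $h$ below a fixed constant, this implies $h\le Cr(o)^2$. Since $h<H(o)$ was arbitrary and $H(o)\le1$, we conclude with (9) that

$$
H(o)\le Cr(o)^2,\qquad \lambda(o)\le Cr(o).\tag{10}
$$

**Adding the rises.** Put $\Delta=(1-k_1/k_2)/2$. By shifting and interpolation, choose orbits $o_0<\dots<o_n\le o_0^+$ with $\kappa(o_i)=1-\Delta+i\Delta/n$. At least $n/2$ indices satisfy $d(o_i,o_{i+1})\le2T_0/n$. For large $n$, (8) gives $\lambda(o_i)\ge c\Delta$ at these indices. Call these orbits good.

Let $\gamma_1$ be the first good orbit, and let $\gamma_{l+1}$ be the first good orbit above $E_{\gamma_l}$. Consecutive $\gamma_l$ are separated by an element of $\mathcal N$. Hence

$$
\sum_l r(\gamma_l)\le r(o_0,o_0^{++})\le Cm .
$$

By (10), each term is at least $c\Delta$, so there are at most $Cm/\Delta$ terms. Each $E_{\gamma_l}$ contains at most $1+nH(\gamma_l)/\Delta$ good orbits. Using (10) again,

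$$
\frac n2\le\frac{Cm}{\Delta}+\frac{Cn}{\Delta}\sum_l r(\gamma_l)^2\le\frac{Cm}{\Delta}+\frac{Cnm^2}{\Delta}.
$$

Letting $n\to\infty$ gives $\Delta\le Cm^2$. ∎

### Drifting neurons

From now on we also allow *trial fields*. These are periodic fields generated by a measure $R$ that need not satisfy (5). Their periods range over a compact subset of $(0,T_0)$, and their total releases over a compact subset of $(0,\infty)$. Constants may depend on these sets. We identify the circle with $[-T/2,T/2)$, and compare different periods through the phase $\phi=t/T$.

**Lemma 2.** *Let $Y$ be a continuous trial field, let $k>k_{c2}$, and let $\mu$ be an invariant probability of $\Phi_k$. Put $\omega=1-\bar T_k/T$. Let $A$ be an arc, let $0<L<T/4$, and let $U$ be the $L$-neighbourhood of the endpoints of $A$. Then*

$$
\Big|\int\chi_k\,d\mu\Big|\le C\omega,\tag{11}
$$

$$
\Big|\int_A\chi_k\,d\mu\Big|\le C\omega\log\frac{C}{L\omega}+C\mu(U),\tag{12}
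$$

$$
\mu(A)\le\omega\Big(1+\frac{C|A|}{k-k_{c2}}\Big).\tag{13}
$$

*Proof.* In the coordinate $p_k$ the map lifts to $F(p)=p-S(p)$, where $S=T-\ell(gkW)\ge c(k-k_{c2})$. By invariance, all *steps* $[F(p),p)$ have the same $\mu$-mass. Averaging along an orbit shows that this mass is $\omega$. Covering $A$ by steps gives (13).

The ratio $S(F(p))/S(p)$ is the mean of $e^{\chi_k}$ over the step at $p$. Thus $\log S\circ F-\log S$ differs from $\chi_k(p)$ by at most the variation of $\chi_k$ on that step. By Fubini, this error has $\mu$-integral at most $\omega\operatorname{Var}\chi_k\le C\omega$. Invariance now gives (11).

On an arc $[\alpha,\alpha')$, the integral of $\log S\circ F-\log S$ is the difference of the integrals of $\log S$ over the steps at $\alpha$ and $\alpha'$. On one step $S$ varies by a bounded factor, because $\chi_k$ is bounded. Hence

$$
\Big|\int_{[\alpha,\alpha')}\chi_k\,d\mu\Big|\le C\omega\big(1+|\log S(\alpha)|+|\log S(\alpha')|\big).
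$$

The circle contains at most $1/\omega$ disjoint steps. Every arc of length $L$ therefore contains a point with $S\ge cL\omega$. Moving the endpoints of $A$ to such points within $U$ proves (12). ∎

**Lemma 3.** *For any trial field, $\operatorname{argmin}W\subset\operatorname{supp}R$. Suppose that a sequence of trial fields has $T_j\to T$, $R_j\to R$ and $k_{c2}\to k_0$. Let $M_j$ be invariant measures with marginals $P_j\to\delta_{k_0}$. Then every limit of $M_j$ is carried by $\{k_0\}\times\operatorname{argmin}W$. Moreover $\bar T_k\to T$ and $b_k(t)\to b_T$ in $M_j$-probability.*

*Proof.* Outside $\operatorname{supp}R$, a critical point of $W$ has $\ddot W=-\beta W<0$. This proves the first claim. Next, $W_j\to W$ uniformly, so the firing maps converge uniformly. By (3), the fixed points of the limiting circle map $\Phi_{k_0}$ are exactly the minima of $W$. They carry all its invariant measures. The last claim follows by continuity of the rotation number and of $b_k$. ∎

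### Ranks inside a burst: proof of Theorem 2(b,c)

Write $b=b_{T_*}$. A *burst sequence* is a sequence of continuous trial fields with $T_j\to T_*$ and $R_j\to b\delta_0$, together with invariant measures $M_j$. We require their marginals $P_j\to\delta_{k_0}$ to be atomless and their locked neurons to be non-repelling.

In such a sequence $k_{c2}\to k_0$, while $k_{c1}$ tends to a smaller limit. Degrees below $k_{c1}$ thus have vanishing mass.

Let $\nu_j$ be $R_j$ normalized to mass one, and let $\nu_j'$ be the normalized right side of (5). Define the ranks

$$
\rho_j(t)=\nu_j([-T_j/2,t]),\qquad \rho_j'(t)=\nu_j'([-T_j/2,t]).
$$

By Lemma 3, $t\to0$ in $M_j$-probability, and the phase marginal of $M_j$ differs from $\nu_j'$ by $o(1)$ in total variation. So $\rho_j'$ is asymptotically uniform on $[0,1]$ under $M_j$.

For $t\to0$ we have $Y_j(t)=b(y_{T_*}+\rho_j(t))+o(1)$ and $W_j(t)=bw_{T_*}+o(1)$. Therefore

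$$
\chi_k(t)-\Lambda(\rho_j(t))\to0\quad\text{in }M_j\text{-probability}.\tag{14}
$$

The non-repelling condition, (11) and Lemma 3 give

$$
\chi_k\le0\ \text{ on locked spikes},\qquad \int_{\rm unlocked}\chi_k\,dM_j\to0 .\tag{15}
$$

**Part (b).** For periodic states, $\rho_j=\rho_j'$. Pass to a subsequence along which the rank distribution of the locked spikes converges. Its limit has a density $0\le\varphi\le1$, and $f_l\to f=\int\varphi$. By (14) and (15),

$$
\varphi=0\ \text{ on }[0,\eta),\qquad \int\Lambda\varphi=\int_0^1\Lambda .
$$

Since $\Lambda$ decreases,

$$
\int_{1-f}^1\Lambda\ \le\ \int\Lambda\varphi\ \le\ \int_\eta^{\eta+f}\Lambda .
$$

Both outer expressions decrease strictly in $f\in[0,1-\eta]$. Comparison with (6) gives $f_-\le f\le f_+$.

**Part (c).** By (b), $f_l$ stays away from $0$ and $1$, so $k_{c2}-k_0=O(\sigma_j)$. Take $\eta<\rho^{(1)}<\rho^{(2)}<1$ with $\int_{\rho^{(2)}}^1\varphi>0$. Let $V_j$ be the interval of times whose ranks lie in $[\rho^{(1)},\rho^{(2)}]$.

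By tightness, there is a locked neuron with $k_{c2}-k=O(\sigma_j)$ that fires at a time $t_j\to0$ to the right of $V_j$. It satisfies $W_j(t_j)-\min W_j=O(\sigma_j)$. From the start of $V_j$ until $t_j$,

$$
\dot W_j=Y_j-W_j\ge b(\rho^{(1)}-\eta)-o(1).
$$

Hence $|V_j|=O(\sigma_j)$.

For any $\epsilon>0$, (13) and Lemma 3 now show that degrees $k\ge k_{c2}+\epsilon\sigma_j$ put vanishing mass in $V_j$. The remaining unlocked degrees have small mass when $\epsilon$ is small, since the limiting law is atomless. Thus $\varphi=1$ on $[\rho^{(1)},\rho^{(2)}]$. It follows that $\varphi$ is the indicator of $[\eta,\eta+f]$, and so $f=f_+$. ∎

### Construction of the states: proof of Theorem 2(a)

We use the Fan–Glicksberg theorem [14]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided it has closed graph and nonempty convex values. We apply it to a modified version of (5), and then show that the modifications are inactive.

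**The modified problem.** Fix $0<T_-<T_*<T_+<T_0$ and small numbers $0<\delta'\ll\delta$. Choose $\epsilon_j\to0$ with $P_j(|k-k_0|\ge\epsilon_j)\to0$. The unknowns are:

- a period $T\in[T_-,T_+]$;
- a degree $K\in[k_0-\epsilon_j,k_0+\epsilon_j]$;
- a probability $\nu$ on phases with $\int\cos2\pi\phi\,d\nu\ge1-\delta$;
- a probability $M$ with degree marginal $P_j$ and $M(|\phi|\le1/10)\ge1-\delta'$.

They determine the trial field with $R=J\nu$, where $J$ is chosen so that $k_{c2}=K$. Write the right side of (5) as $J'\nu'$, with $\nu'$ a probability. Let $2\pi s$ be the argument of $\int e^{2\pi i\phi}d\nu'$.

Rotate $\nu'$ by $-s$. Then transport it by the flow $\dot\phi=-\sin2\pi\phi$ for the least time $\theta\ge0$ after which $\int\cos2\pi\phi\ge1-\delta$. Call the resulting circle homeomorphism $\psi$.

The weights in (5) are bounded above and below, so $\nu'(|\phi|\le1/10)\ge1-C\delta'$. The cosine integral therefore exceeds $1-\delta$ within a bounded time, and increases strictly until it does. Hence $s$ and $\theta$ are continuous in the unknowns.

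Update three of the unknowns by

$$
\nu\mapsto\psi_*\nu',\qquad T\mapsto T+J-J',\qquad K\mapsto K-s,
$$

truncating the last two to their intervals.

To update $M$, call a periodic point of $\Phi_k$ a *repeller* if the sum of $\chi_k$ over its orbit is positive, with $Y$ right-continuous. Send $M$ to the set of invariant measures with marginal $P_j$ that give no mass to repellers.

**Existence of a fixed point.** This set of measures is convex. For small $\delta$, all minima of $W$ lie in $|\phi|<1/10$. By Lemma 3 and compactness, the set then lies in the prescribed domain for large $j$.

The field has only upward jumps, so $Y(t)$ is upper semicontinuous jointly in $t$ and the unknowns. Hence $\chi_k(t)$ is lower semicontinuous. Around a repeller of period $n$ there is therefore an open box of degrees and phases with the following property, for all nearby trial fields. The map $\Phi_k^n$ expands the phase arc of the box uniformly, in the coordinate $p_k$, and maps it over itself.

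The only periodic point in such an arc is a repeller. An invariant measure thus avoids repellers exactly when it vanishes on all these boxes. This condition passes to weak limits, so the graph is closed.

The values are also nonempty. Take a limit of Cesàro averages of the forward images of $P_j\otimes\text{Lebesgue}$. It is invariant, and it vanishes on each box because the preimages of the arc shrink.

A fixed point therefore exists. There $\nu'$ is atomless, hence so is $\nu=\psi_*\nu'$, and $Y$ is continuous. Almost every neuron is non-repelling. For rational rotation number this holds by construction. For irrational rotation number, the Birkhoff means of $\chi_k$ converge uniformly to a constant, which must be zero since the circle is mapped onto itself.

For small $\delta$ and large $j$, $J$ is close to $b_Tk_{\rm syn}(T)/k_0$ and $J'$ is close to $b_T$. The update of $T$ thus points inward at both ends of its interval, and $J=J'$. The update of $K$ gives

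$$
s>0\ \Rightarrow\ K=k_0-\epsilon_j,\qquad s<0\ \Rightarrow\ K=k_0+\epsilon_j .\tag{16}
$$

It remains to prove that $\theta=s=0$ for large $j$.

**The flow is inactive.** Fix $\delta$ and take a subsequential limit as $j\to\infty$. By Lemma 3,

$$
\operatorname{supp}\nu'\subset\operatorname{argmin}W\subset\operatorname{supp}\nu=\psi(\operatorname{supp}\nu').
$$

If $\nu'$ is a point mass, then $\nu=\nu'=\delta_0$. Otherwise $\theta=0$ in the limit, because the flow strictly contracts $|\phi|<1/4$, and the inclusion then forces $s=0$. In this second case $\nu=\nu'$, and the extreme points $t_-<0<t_+$ of its support are both minima of $W$. We show that this case cannot occur when $\delta$ is small.

We have $\dot W(t_-^+)\ge0\ge\dot W(t_+^-)$ and $d\dot W=dR-(\beta Y+\dot W)\,dt$. On $(t_-,t_+)$, both the mass of $R$ and $|Y-W|$ are therefore at most $C(t_+-t_-)$. Also $t_\pm\to0$ as $\delta\to0$.

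Suppose that the second case occurs along a sequence $\delta\to0$. For each $\delta$ choose $j$ sufficiently far along the corresponding subsequence. Since $J=J'$, the periods tend to $T_*$, and we obtain a burst sequence. The bounds just proved give $\rho_j(0)\to\eta$ and $\rho_j'(0)\to\eta$. By (12), applied with $L=\min(|t_-|,t_+)/2$ before $j$ is chosen, we may also arrange that

$$
\int_{\text{unlocked},\ t<0}\chi_k\,dM_j\to0,\qquad \int_{\text{unlocked},\ t\ge0}\chi_k\,dM_j\to0 .\tag{17}
$$

Near the origin $\rho_j'(t)=\rho_j(\psi(t))+o(1)$, where $\psi$ is now viewed as a map of times. Pass to a subsequence on which either $s\le0$ or $s>0$.

If $s\le0$, then $\psi(t)\ge t$ for small $t\le0$, so $\rho_j\le\rho_j'+o(1)$ there. By (14),

$$
\liminf\int_{t<0}\chi_k\,dM_j\ge\int_0^\eta\Lambda>0 .
$$

This contradicts (15) and (17).

If $s>0$, then $\psi(t)\le t$ for small $t\ge0$. In the same way,

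$$
\limsup\int_{t\ge0}\chi_k\,dM_j\le\int_\eta^1\Lambda<0 .
$$

By (16) the locked mass tends to zero, so this contradicts (17).

We may thus fix $\delta$ so small that $\nu_j,\nu_j'\to\delta_0$. Then $\theta=0$ for large $j$ by its definition, and the fixed points form a burst sequence.

**The rotation is inactive.** Now $\psi$ is the rotation by $-s$.

Suppose that $s<0$ infinitely often. By (16), the locked mass tends to one along that subsequence. But $\rho_j\le\rho_j'+o(1)$, so a mass at least $\eta/2-o(1)$ has $\rho_j\le\eta/2$. This contradicts (14) and (15).

Suppose that $s>0$ infinitely often. Then the locked mass tends to zero, and $\rho_j\ge\rho_j'-o(1)$. Hence $\limsup\int\chi_k\,dM_j\le\int_0^1\Lambda<0$, which contradicts (15).

For large $j$ we therefore have $s=\theta=0$ and $J=J'$. Equation (5) holds, and the fixed points are the required admissible periodic states. ∎

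## References

1. G. B. Ermentrout, Synchronization in a pool of mutually coupled oscillators with random frequencies, *J. Math. Biol.* **22**, 1 (1985).
2. R. Burioni, M. Casartelli, M. di Volo, R. Livi and A. Vezzani, Average synaptic activity and neural networks topology: a global inverse problem, arXiv:1310.0985.
3. M. di Volo, R. Burioni, M. Casartelli, R. Livi and A. Vezzani, Heterogeneous mean field for neural networks with short term plasticity, arXiv:1407.6803.
4. M. Tsodyks, I. Mitkov and H. Sompolinsky, Pattern of synchrony in inhomogeneous networks of oscillators with pulse interactions, *Phys. Rev. Lett.* **71**, 1280 (1993).
5. M. di Volo, R. Livi, S. Luccioli, A. Politi and A. Torcini, Synchronous dynamics in the presence of short-term plasticity, *Phys. Rev. E* **87**, 032801 (2013).
6. C. C. Chow, Phase-locking in weakly heterogeneous neuronal networks, *Physica D* **118**, 343 (1998).
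7. M. Denker, M. Timme, M. Diesmann, F. Wolf and T. Geisel, Breaking synchrony by heterogeneity in complex networks, *Phys. Rev. Lett.* **92**, 074103 (2004).
8. Q. Cormier, E. Tanré and R. Veltz, Hopf bifurcation in a mean-field model of spiking neurons, arXiv:2008.11116.
9. Q. Cormier, E. Löcherbach and V. Schmutz, On large networks of integrate-and-fire neurons with short-term synaptic plasticity, arXiv:2607.16017.
10. J. P. Keener, F. C. Hoppensteadt and J. Rinzel, Integrate-and-fire models of nerve membrane response to oscillatory input, *SIAM J. Appl. Math.* **41**, 503 (1981).
11. S. Coombes, Liapunov exponents and mode-locked solutions for integrate-and-fire dynamical systems, *Phys. Lett. A* **255**, 49 (1999).
12. W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, 1993), Chapter I.
13. A. A. Middleton, Asymptotic uniqueness of the sliding state for charge-density waves, *Phys. Rev. Lett.* **68**, 670 (1992).
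14. K. Fan, *Proc. Natl. Acad. Sci. USA* **38**, 121 (1952); I. L. Glicksberg, *Proc. Amer. Math. Soc.* **3**, 170 (1952).
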